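# Optimal choice of boundary points in sequential convex programming near a non-degenerate solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-convex constraints of an optimal control problem can be convexified at points on their boundaries, and any points that keep the current iterate feasible preserve descent. This paper asks how much speed this freedom can provide near a non-degenerate Karush-Kuhn-Tucker (KKT) point at which the convexified constraints are active. The nearest boundary point gives the same linear factor as ordinary sequential convex programming, namely the largest eigenvalue $\rho$ of a symmetric matrix. The best choice is governed by the *smallest* eigenvalue $\sigma$. If the boundaries have dimension at least two and the constraints have a connected coupling graph, the optimal root rate over all choices, including those that use knowledge of the solution, is exactly $\max\{0,2\sigma-1\}$. If moreover $\sigma<1/2$, the solution can be reached in a bounded number of steps. The formula can fail for planar obstacles. For quadratic decompositions with spare tangent directions, started from a common point on the active constraints, the sharp worst-case threshold for the number of updates is $\rho/(1-\rho)$. It is attained by moving the points along elliptic arcs.

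**Keywords:** Non-convex optimal control; Boundary sequential convex programming; Optimal convergence rate; Finite termination; Trajectory planning

## 1. Introduction

Direct methods turn an optimal control problem into a nonlinear program, which obstacles and nonlinear dynamics usually make non-convex. Sequential convex programming (SCP) replaces this program by a series of convex ones. Concave constraints are linearized successively in [1,2]. The concave-convex procedure [3] and its constrained and penalized variants [4] treat differences of convex functions in the same way.

The linearization need not be taken at the current iterate. Mao et al. [5] project the iterate onto each obstacle and linearize there. Zhang, Jin and Li [6] combine an exact penalty with approximation points on the constraint boundaries, in order to reduce the number of iterations. However, an iterate is normally compatible with a whole region of boundary points. It is therefore natural to ask which of them are best, and how fast the best choice converges.

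The local linear rate of ordinary SCP is known exactly [7]. It can be improved by Anderson acceleration [8], which does not require the previous iterate to stay feasible, or by higher-order inner approximations [9], which change the subproblems. Step doubling [10] turns a factor $\rho$ close to one into $2\rho-1$. Closest to the present setting are the partial E-steps of Neal and Hinton [11] and generalized majorization-minimization [12]. These allow surrogates that preserve descent without touching at the current iterate, but they do not optimize the rate over such surrogates. To our knowledge, this optimal rate has not been determined.

The main contributions, all local and under the non-degeneracy conditions of Assumption 1, are the following.

- No choice of points has a rate below $\max\{0,2\sigma-1\}$. This bound is attained when the permitted sets have dimension at least two and the coupling graph is connected (Theorem 1). It need not be attainable in dimension one (Theorem 3).
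- Under Assumption 2 and from a common initial point on the active constraints, any number of updates above $\rho/(1-\rho)$ suffices to reach the solution. In the worst case, no number below it does (Theorem 2).
- The restriction to the boundary can itself be the obstruction. For one spherical obstacle, every boundary rule can be limited to a linear rate while points off the boundary allow finite termination (Section 5.1).

The problem is reduced to a bilinear control system, whose best decay rate is a stabilizability radius in the sense of [13]. The lower bound is of the singular-value type used in [14]. The matching construction uses the Lie-group approach to controllability of [15,16].

Section 2 gives the model. Section 3 describes the penalty, the approximation points and the algorithm. Section 4 proves the main results, Section 5 treats two examples, and Section 6 concludes.

## 2. Problem statement

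### 2.1. Problem model

After discretization, the problem is written as

**P0:**
$$\min_{y\in\mathcal C} f(y)\quad\text{s.t.}\quad g_i(y)=u_i(y)-v_i(E_iy)\le0,\quad i=1,\dots,p.\tag{1}$$

The set $\mathcal C$ is defined by finitely many convex inequalities and affine equalities. All functions are $C^\infty$, $f$ and $u_i$ are convex, and $v_i:\mathbb R^{n_i}\to\mathbb R$ has a positive definite Hessian everywhere. The matrix $E_i$ selects the variables of the concave part, such as one position on a trajectory. Norms are Euclidean or spectral.

### 2.2. Sequential convex programming

Let $D_i(x,z)=v_i(x)-v_i(z)-\nabla v_i(z)^T(x-z)\ge0$. Linearizing each $v_i$ at its own approximation point $z_i$ gives the convex problem

**P(z):**
$$\min_{y\in\mathcal C} f(y)\quad\text{s.t.}\quad g_i(y)+D_i(E_iy,z_i)\le0,\quad i=1,\dots,p.\tag{2}$$

The point $z_i$ is taken from a permitted set $S_i\subset\mathbb R^{n_i}$. If $g_i(y)=\gamma_i(E_iy)$, the *boundary strategy* is $S_i=\{\gamma_i=0\}$. The *free strategy* is $S_i=\mathbb R^{n_i}$.

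**Definition 1.** Let $y$ solve P($z$). An update $z\to z'\in\prod_iS_i$ is *admissible* if $y$ is feasible for P($z'$). A *run* is a sequence $z^0,z^1,\dots$ in $\prod_iS_i$ with admissible updates, together with the solutions $y^k$ of P($z^k$).

Along a run, every $y^k$ is feasible for P0 and $f(y^k)$ is non-increasing. No restriction is placed on the information used to choose the updates.

**Assumption 1.** The KKT point $y^*$ satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition. Every $g_i$ is active, with multiplier $\lambda_i>0$. Let $\mathcal X$ be the local manifold on which all constraints active at $y^*$ hold with equality. Its tangent space $T$ at $y^*$ has dimension $m\ge1$. Near $z_i^*=E_iy^*$, the set $S_i$ is a smooth embedded manifold of dimension $d_i\ge1$ containing $E_i\mathcal X$.

The boundary strategy has $d_i=n_i-1$, and the free strategy has $d_i=n_i$. Inactive non-convex constraints are omitted, which is legitimate as long as their convexifications stay inactive.

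## 3. Approximation points and the elliptic arc algorithm

### 3.1. Exact penalty model

The problem in [6] also has a non-convex cost $f_0$ and nonlinear equalities $h_j=0$, each split into a convex and a strictly concave part. Consider its penalized form
$$\min\ t+\tau\Big(\sum_is_i+\sum_js_j'\Big)\quad\text{s.t.}\quad f_0\le t,\quad g_i\le s_i,\quad s_i\ge0,\quad \pm h_j\le s_j'.\tag{3}$$
This is an instance of P0 in which every $E_i$ is the projection onto the original variables. Each non-convex inequality has its own approximation point, taken on $\{g_i=0\}$ or $\{h_j=0\}$, or freely in the case of the cost.

Suppose the original KKT point has the regularity in Assumption 1, with multipliers $\lambda_i$ and $\alpha_j$, and let $\tau>\max\{\lambda_i,|\alpha_j|\}$. The multipliers of (3) are $1$, $\lambda_i$, $\tau-\lambda_i$ and $(\tau\pm\alpha_j)/2$, all positive. The active gradients remain independent, and the Hessian of the Lagrangian in the original variables is unchanged. On the active manifold the slacks vanish and $t=f_0$. Hence (3) satisfies Assumption 1. Feasibility and descent then refer to the penalized problem.

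### 3.2. Coordinates for the approximation points

Let the columns of $N$ be a basis of $T$, and let $Q=N^T\nabla^2\mathcal L\,N\succ0$ be the reduced Hessian of the Lagrangian $\mathcal L$ of P0. Put $B_i=\lambda_i\nabla^2v_i(z_i^*)$. Choose charts $z_i=\zeta_i(w_i)$ of $S_i$ with $\zeta_i(0)=z_i^*$, normalized so that $Z_i=\zeta_i'(0)$ satisfies $Z_i^TB_iZ_i=I$.

Since $E_iT$ is tangent to $S_i$, we have $E_iN=Z_iL_i$ for a unique $L_i$. Stack the $L_i$ into $L$ and define
$$H=Q+L^TL,\qquad M=LH^{-1}L^T,\qquad A=I-M.\tag{4}$$
Then $M\succeq0$ and $A=(I+LQ^{-1}L^T)^{-1}\succ0$. Write
$$\rho=\lambda_{\max}(M),\qquad \sigma=\lambda_{\min}(M).$$

Vectors and matrices are divided into blocks of sizes $d_i$. The *coupling graph* on $\{1,\dots,p\}$ joins $i\ne j$ if $M_{ij}\ne0$. Since $L^TL=\sum_iN^TE_i^TB_iE_iN$, the nonzero eigenvalues of $M$ do not depend on the sets $S_i$.

### 3.3. Elliptic arc algorithm

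A function with bounded Hessian can be split by adding and subtracting a multiple of $\|\cdot\|^2$. An explicit rule is available for this decomposition.

**Assumption 2.** For all $i$, $E_i=E$, $v_i=\frac{\ell_i}2\|\cdot\|^2$ and $d_i>m$. The matrix $E$ is injective on $T$.

**Algorithm 1.** The inputs are a point $x\in\mathcal X$, a target $x^+\in\mathcal X$ and an integer $K\ge1$.

1. For each $i$, choose a unit vector $\nu_i$ tangent to $S_i$ at $Ex$ and orthogonal to $E\,T_x\mathcal X$.
2. For $k=0,\dots,K$, let $z_i^k$ be the point of $S_i$ nearest to
$$Ex+\frac kKE(x^+-x)+t_k\|E(x^+-x)\|\,\nu_i,\qquad t_k=\frac1K\sqrt{\frac{k(K-k)}{K+1}},\tag{5}$$
and solve P($z^k$).

The points (5) lie on a half ellipse from $Ex$ to $Ex^+$. To first order, the displacement along $\nu_i$ does not move the solution of the subproblem. Its purpose is to preserve constraint slack for later updates.

## 4. Main technical results

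Assumption 1 holds throughout this section. Points $z$ are identified with their coordinates $w$.

### 4.1. The admissible updates

**Lemma 1.** There are a constant $C$ and a smooth map $c(w)=Mw+O(\|w\|^2)$ such that the following hold for small $w$.

(a) P($\zeta(w)$) has a unique solution $Y(w)=y^*+NH^{-1}L^Tw+O(\|w\|^2)$.

(b) Every admissible update $w'$ lies in the charts and satisfies
$$\|w_i'-c_i(w)\|\le(1+C\|w\|)\,\|w_i-c_i(w)\|\quad\text{for all }i.\tag{6}$$
Conversely, (6) with $1-C\|w\|$ in place of $1+C\|w\|$ implies admissibility.

(c) Along any run with $w^0$ small, $\|w^l\|\le C\|w^k\|$ for all $l\ge k$.

**Proof.** (a) The function $D_i(E_iy,z_i^*)$ and its gradient vanish at $y^*$. Thus $y^*$ is a KKT point of P($z^*$) with the same multipliers and reduced Hessian $H$. Theorem A.1 gives a smooth strict local minimizer $Y(w)$ with the same active set. By convexity it is the unique solution.

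Differentiating the active constraints shows that $Y'(0)=NX$ for some matrix $X$. With $\lambda(w)$ denoting the multipliers, stationarity reads
$$\nabla\mathcal L(Y,\lambda(w))+\sum_i\lambda_i(w)E_i^T\big(\nabla v_i(E_iY)-\nabla v_i(\zeta_i(w_i))\big)=0.$$
Differentiating at $0$ and multiplying by $N^T$ gives $(Q+L^TL)X=L^T$.

(b) Define $\psi_i(w,\xi)=\lambda_iD_i(E_iY(w),\zeta_i(\xi))$. By (a),
$$\psi_i(w,\xi)=\tfrac12\|\xi-(Mw)_i\|^2+O\big((\|w\|+\|\xi\|)^3\big).\tag{7}$$
The implicit function theorem gives a smooth local minimizer $c_i(w)=(Mw)_i+O(\|w\|^2)$ of $\psi_i(w,\cdot)$. For $\xi=O(\|w\|)$ the Hessian in $\xi$ is $I+O(\|w\|)$, so
$$\psi_i(w,\xi)-\psi_i(w,c_i(w))=\tfrac12\big(1+O(\|w\|)\big)\|\xi-c_i(w)\|^2.\tag{8}$$

Each constraint in (2) is active at $Y(w)$. Hence $z'$ is admissible exactly when
$$D_i(E_iY(w),z_i')\le D_i(E_iY(w),\zeta_i(w_i))\quad\text{for all }i.\tag{9}$$
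The right side is $O(\|w\|^2)$. Moreover, $D_i(x,x+ta)$ has $t$-derivative $t\,a^T\nabla^2v_i(x+ta)a$. It therefore increases along rays and has a local quadratic lower bound. Thus (9) forces $z_i'=z_i^*+O(\|w\|)$. Applying (8) to both sides of (9) proves both claims.

(c) Let $F(w)=f(Y(w))-f(y^*)$. Theorem A.1 and (7) give $\nabla F(w)=Aw+O(\|w\|^2)$. Hence $F(w)$ is comparable to $\|w\|^2$ on a ball about $0$. By (6), one update increases $\|w\|$ by at most a constant factor. Since $F$ does not increase, induction shows that a run with small $w^0$ stays in this ball and satisfies the bound. ∎

**Remark 1.** By (a), choosing the point of $S_i$ nearest to $E_iy$ gives $w'=Mw+O(\|w\|^2)$. For the free strategy this is ordinary SCP. The nearest boundary point therefore leaves the known factor $\rho$ of [7] unchanged.

For a fixed block-diagonal $\Theta$ with $\|\Theta\|<1$, Lemma 1 shows that
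$$w'=c(w)+\Theta\big(w-c(w)\big)=\Phi(\Theta)w+O(\|w\|^2),\qquad\Phi(\Theta)=M+\Theta A,\tag{10}$$
is admissible for small $w$. Let $\mathcal S$ be the set of finite products of such matrices $\Phi(\Theta)$. For small $w$, each fixed $\Pi\in\mathcal S$ is thus realized by admissible updates leading from $w$ to $\Pi w+O(\|w\|^2)$.

### 4.2. Steering the error

The cost gap is approximately $\frac12w^TAw$ and cannot increase. Nevertheless, the error can be turned into any direction.

**Lemma 2.** Suppose all $d_i\ge2$ and the coupling graph is connected.

(a) For every nonempty open cone $U$, there is a finite subset of $\mathcal S$ such that each $w\ne0$ is mapped into $U$ by one of its members.

(b) For every $e\ne0$, there is $K_0$ such that each $w\neq0$ is mapped to a positive multiple of $e$ by a product in $\mathcal S$ with at most $K_0$ factors.

**Proof.** Let $J$ be block-diagonal and skew-symmetric. For $\Theta_h=(1-h^2)\exp(hJ)$ with $0<h<1$, we have $\|\Theta_h\|<1$ and $\Phi(\Theta_h)=I+hJA+O(h^2)$. Hence $\Phi(\Theta_{1/k})^k\to\exp(JA)$.

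The closure of $\mathcal S$ therefore contains the closed group $G$ generated by all $\exp(JA)$. These matrices preserve $w^TAw$, so $G$ is a compact Lie group. Its Lie algebra contains all $JA$ and all brackets $(JAJ'-J'AJ)A$.

*We claim that $G$ is transitive on each ellipsoid $w^TAw=\mathrm{const}>0$.* Since $d_i\ge2$, every vector in block $i$ has the form $J_ir_i$ with $J_i$ skew-symmetric. For each edge $\{i,j\}$ we can thus choose $J_i,J_j$ such that
$$P_{ij}(r)=(J_ir_i)^TA_{ij}(J_jr_j)$$
is a nonzero polynomial in $r$. Fix $r$ with all $r_i\ne0$ and all these $P_{ij}(r)\neq0$, and put $w=A^{-1}r$.

Let $\eta$ be normal to the orbit $Gw$ at $w$. Then $\eta^TJr=0$ for every $J$, so $\eta_i=\chi_ir_i$ for scalars $\chi_i$. For an edge $\{i,j\}$, let $J$ and $J'$ have the single nonzero blocks $J_i$ and $J_j$ chosen above. Then
$$0=\eta^T(JAJ'-J'AJ)r=(\chi_j-\chi_i)P_{ij}(r).$$
By connectedness all $\chi_i$ coincide, so $\eta$ is a multiple of $Aw$. The orbit has codimension one and is therefore open in its ellipsoid. It is also compact, and the ellipsoid is connected, so the two coincide. Scaling proves the claim.

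(a) For a unit vector $w$, some element of $G$ maps $w$ into $U$. A nearby element of $\mathcal S$ does the same on a neighbourhood of $w$. Compactness of the unit sphere gives the finite subset.

(b) The vectors $w$ with all $(Aw)_i\ne0$ form a nonempty open cone, so it contains $g^{-1}e$ for some $g\in G$. Approximate $g$ by an invertible product $\Pi=\Phi_l\cdots\Phi_1\in\mathcal S$ such that $\bar w=\Pi^{-1}e$ is still in this cone. Put $b=\Phi_1\bar w$. The inequalities
$$\|b_i-(Mw)_i\|<\|(Aw)_i\|,\qquad i=1,\dots,p,$$
hold at $\bar w$, and hence on a neighbourhood of it. For $w$ in this neighbourhood, the blocks
$$\Theta_i=\frac{(b_i-(Mw)_i)(Aw)_i^T}{\|(Aw)_i\|^2}$$
have norm less than one and give $\Phi(\Theta)w=b$. Thus $\Phi_l\cdots\Phi_2\Phi(\Theta)w=e$. Now apply (a) to the cone generated by the neighbourhood. ∎

**Lemma 3.** If $\sigma<1/2$ and the coupling graph is connected, the open cone
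$$U_0=\{w:\|(Mw)_i\|<\|(Aw)_i\|\text{ for all }i\}$$
is nonempty.

**Proof.** Put $\varphi_i(w)=\|(Aw)_i\|^2-\|(Mw)_i\|^2=w_i^T((I-2M)w)_i$. Call $w\ne0$ *good* if $\varphi_i(w)>0$ whenever $w_i\ne0$. An eigenvector for $\sigma$ is good. Take a good $w$ with the largest number of nonzero blocks.

If some block vanishes, there is an edge $\{i,j\}$ with $w_i\ne0$ and $w_j=0$. After a small change of $w_i$, the vector is still good and $b=((I-2M)w)_j\neq0$. Set $w_j=\varepsilon b$ with small $\varepsilon>0$. Then $\varphi_j=\varepsilon\|b\|^2+O(\varepsilon^2)>0$, and the other strict inequalities persist. This contradicts maximality, so $w\in U_0$. ∎

### 4.3. The optimal rate

**Theorem 1.** Let $q^*=\max\{0,2\sigma-1\}$. Under Assumption 1, the following hold for every permitted $z^0\ne z^*$ sufficiently close to $z^*$.

(a) Every run from $z^0$ satisfies $\liminf_k\|y^k-y^*\|^{1/k}\ge q^*$.

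(b) If all $d_i\ge2$ and the coupling graph is connected, some run from $z^0$ satisfies $\lim_k\|y^k-y^*\|^{1/k}=q^*$.

(c) If in addition $\sigma<1/2$, some run from $z^0$ has $y^K=y^*$, where $K$ does not depend on $z^0$.

**Proof.** (a) We may assume $\sigma>1/2$. Summing the squares of (6) and using the triangle inequality gives
$$\|w'\|\ge\|Mw\|-\|Aw\|-O(\|w\|^2)\ge\big(2\sigma-1-O(\|w\|)\big)\|w\|.$$
In particular $w^k\neq0$ for all $k$. By Lemma 1(c), $w^k$ either tends to zero or stays bounded away from zero. In both cases $\liminf\|w^k\|^{1/k}\ge2\sigma-1$. Since $M$ is nonsingular, $NH^{-1}L^T$ is injective. By Lemma 1(a), $\|y^k-y^*\|$ is comparable to $\|w^k\|$.

(b) Fix $q\in(q^*,1)$ and an eigenvector $e$ for $\sigma$. Choose $\theta\in(-1,1)$ such that $q_0=|\sigma+\theta(1-\sigma)|<q$. The matrix $\Phi(\theta I)$ multiplies $e$ by a scalar of modulus $q_0$.

Given a unit vector $w$, steer it to a multiple of $e$ by Lemma 2(b), and then apply $\Phi(\theta I)$ repeatedly. Every factor has norm at most $2$. For a large $K$ independent of $w$, this gives a product $\Pi$ of $K$ factors with
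$$\|\Pi w\|\le2^{K_0}q_0^{K-K_0}<q^K.$$
By compactness, finitely many products cover all unit vectors with a uniform margin in the strict inequality. By (10), there is $\varepsilon>0$ such that from every $\|w\|\le\varepsilon$, some cycle of $K$ admissible updates multiplies the norm by at most $q^K$.

Now take $1>q_1>q_2>\cdots\to q^*$, with corresponding $K_j$ and $\varepsilon_j$, and let $\|w^0\|\le\varepsilon_1$. Use cycles for $q_j$ until $\|w\|\le\varepsilon_{j+1}$ and at least $jK_{j+1}$ updates have been made. Then pass to $q_{j+1}$.

For every $q>q^*$, we have $\|w^k\|=O(q^k)$ at the ends of cycles. A cycle starting at time $k$ has length $o(k)$, and Lemma 1(c) bounds the growth inside it. Hence $\limsup\|w^k\|^{1/k}\le q^*$. Lemma 1(a) and part (a) finish the proof.

(c) Apply Lemma 2(a) to the cone $U_0$ of Lemma 3. By compactness, there are finitely many products and $\eta>0$ such that, for each $w\neq0$, one of these products satisfies
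$$\|(A\Pi w)_i\|-\|(M\Pi w)_i\|\ge\eta\|w\|\quad\text{for all }i.$$
The corresponding updates (10) lead to $\tilde w=\Pi w+O(\|w\|^2)$, and
$$(1-C\|\tilde w\|)\|\tilde w_i-c_i(\tilde w)\|-\|c_i(\tilde w)\|\ge\eta\|w\|-O(\|w\|^2)>0.$$
By Lemma 1(b), the update $\tilde w\to0$ is admissible. It gives $y^*$, and the run remains there. ∎

**Corollary 1.** In the setting of Section 3.1, suppose the original problem has at least two active constraints, equalities included. Then the boundary strategy admits termination in a bounded number of updates from every nearby initial choice of points.

**Proof.** With $n$ original variables, $1\le m\le n-2$ and $d_i\ge n-1\ge2$. Each $E_i$ is injective on $T$, so every block $M_{ij}=L_iH^{-1}L_j^T$ has rank $m$. The coupling graph is thus complete. Also $\operatorname{rank}M=m<d_i$, so $\sigma=0$. Theorem 1(c) applies. ∎

### 4.4. The optimal number of updates

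Under Assumption 2, choose $N$ so that $EN$ has orthonormal columns. Put $\beta_i=\lambda_i\ell_i$, $\beta=\sum_i\beta_i$ and $\mu=\lambda_{\min}(Q)$. Then $L_i^TL_i=\beta_iI$ and $H=Q+\beta I$. Hence $\rho=\beta/(\beta+\mu)$, and we set
$$\kappa=\frac\beta\mu=\frac{\rho}{1-\rho}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $K\ge1$ be an integer.

(a) If $K>\kappa$, there is $\varepsilon>0$ such that all updates of Algorithm 1 are admissible whenever $\|x-y^*\|\le\varepsilon$ and $\|x^+-y^*\|\le\varepsilon\|x-y^*\|$. Moreover $\|y^K-y^*\|=O(\|x^+-y^*\|)$, so $x^+=y^*$ gives $y^K=y^*$.

(b) If $K<\kappa$, there are $\eta>0$ and points $x\in\mathcal X\setminus\{y^*\}$ arbitrarily close to $y^*$ such that every run with all $z_i^0=Ex$ satisfies $\|y^K-y^*\|\ge\eta\|x-y^*\|$.

**Proof.** Write $\delta=\|E(x-y^*)\|$, which is comparable to $\|x-y^*\|$ on $\mathcal X$ near $y^*$.

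(a) The error bound follows from $z_i^K=Ex^+$ and Lemma 1(a). The case $x=y^*$ is trivial. Suppose admissibility fails along a sequence with $\delta\to0$ and $x^+-y^*=o(\delta)$. Pass to a subsequence on which $(x-y^*)/\delta\to Na$ and $\nu_i\to Z_ib_i$. Since $Z_i^TZ_i=I/\beta_i$ and $Z_ib_i$ is a unit vector orthogonal to $ET$,
$$\|a\|=1,\qquad\|b_i\|^2=\beta_i,\qquad L_i^Tb_i=0.$$

The derivative of the projection onto $S_i$ at $z_i^*$ fixes tangent vectors. Hence
$$w^k/\delta\to\bar w^k=(1-k/K)La+t_kb.$$
Let $R=Q(Q+\beta I)^{-1}$. Then $AL=LR$ and $Ab=b$, so
$$A\bar w^k=(1-k/K)LRa+t_kb,$$
$$\bar w^{k+1}-M\bar w^k=L\big((1-k/K)Ra-a/K\big)+t_{k+1}b.$$
Using $t_{k+1}^2-t_k^2=(K-2k-1)/(K^2(K+1))$, we obtain for $0\le k<K$
$$\|\bar w_i^{k+1}-(M\bar w^k)_i\|^2-\|(A\bar w^k)_i\|^2=\frac{2\beta_i(K-k)}{K^2}\Big(\frac1{K+1}-a^TRa\Big).$$
This is negative because $a^TRa\ge1/(\kappa+1)>1/(K+1)$. By Lemma 1(b), all updates are admissible far enough along the subsequence, a contradiction.

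(b) Let $Qa=\mu a$ with $\|a\|=1$, and take a sequence $x\to y^*$ in $\mathcal X$ with $(x-y^*)/\delta\to Na$. If the claim fails, a subsequence has runs with $y^K-y^*=o(\delta)$. By Lemma 1(c), we may assume $w^k/\delta\to\bar w^k$ for $0\le k\le K$. Then $\bar w^0=La\ne0$ and $M\bar w^0=\rho\bar w^0$. Lemma 1(a) gives $M\bar w^K=0$.

Put $\Delta_k=\bar w^{k+1}-\bar w^k$ and $V(w)=w^TAw$. The limit of (6) gives $\|\Delta_k\|^2+2\Delta_k^TA\bar w^k\le0$, which is equivalent to
$$V(\bar w^k)-V(\bar w^{k+1})\ge\Delta_k^TM\Delta_k.$$
Summing and applying the Cauchy-Schwarz inequality,
$$(1-\rho)\|\bar w^0\|^2\ge\sum_{k<K}\Delta_k^TM\Delta_k\ge\frac1K(\bar w^K-\bar w^0)^TM(\bar w^K-\bar w^0)=\frac\rho K\|\bar w^0\|^2.$$
Thus $K\ge\kappa$, a contradiction. ∎

**Remark 2.** The runs in Theorem 1(b) and (c) use knowledge of $y^*$ and $M$. Algorithm 1 needs only the active set, a bound on $\kappa$ and an approximate target. For instance, a Newton step for $f|_{\mathcal X}$ in a fixed chart gives $x^+-y^*=O(\|x-y^*\|^2)$. Successive passes then join into one run, and $(y^{jK})_j$ converges R-quadratically. The speed in this case comes from the Newton step. Theorem 2 determines how many admissible updates are needed to follow it.

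### 4.5. Planar obstacles

The boundary of a planar obstacle has $d_i=1$, so the rotations used in Lemma 2 are unavailable.

**Theorem 3.** Let Assumption 1 hold with all $d_i=1$. Suppose the charts can be oriented so that all entries of $2M-I$ are positive. Then there are initial points arbitrarily close to $z^*$ from which every run satisfies
$$\liminf_k\|y^k-y^*\|^{1/k}\ge2\rho-1.$$
From every initial point near $z^*$, some run satisfies $\limsup_k\|y^k-y^*\|^{1/k}\le2\rho-1$.

**Proof.** Note that $\rho\ge M_{11}>1/2$. The map $r(w)=w-c(w)$ is a local diffeomorphism with derivative $A$ at $0$. Choose a small $w^0$ with $r(w^0)>0$ componentwise.

Suppose $r(w)\ge0$ and $w\to w'$ is admissible. Locally, $\psi_i(w,\cdot)$ increases strictly to the right of $c_i(w)$, so (9) gives $w_i'\le w_i$. Together with (6), this shows that $w'=w-\Omega r(w)$ with $\Omega$ diagonal and $0\le\Omega_{ii}\le2+C\|w\|$. Integrating the derivative of $r$ along the segment gives
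$$r(w')=(I-\bar A\Omega)\,r(w),\qquad\bar A=A+O(\|w\|).$$
The diagonal entries of $A$ are below $1/2$ and its other entries are negative. Hence $I-\bar A\Omega$ is entrywise nonnegative, and $r(w^k)\ge0$ for all $k$.

Let $\pi>0$ be the Perron vector of $M$. Since $\bar A^T\pi\le(1-\rho+O(\|w\|))\pi$,
$$\pi^Tr(w')\ge\big(2\rho-1-O(\|w\|)\big)\,\pi^Tr(w).$$
When $r(w)\ge0$, the quantity $\pi^Tr(w)=(1-\rho)\pi^Tw+O(\|w\|^2)$ is comparable to $\|w\|$. So is $\pi^TMw=\rho\,\pi^Tw$, and therefore, by Lemma 1(a), so is $\|Y(w)-y^*\|$. The lower bound follows as in Theorem 1(a).

For the upper bound, the update $w'=c(w)-(1-C\|w\|)r(w)$ is admissible and equals $(2M-I)w+O(\|w\|^2)$. This is step doubling [10]. The Perron-Frobenius theorem gives $\|2M-I\|=2\rho-1<1$, which proves the claim. ∎

## 5. Trajectory planning examples

Both examples are evaluated in closed form.

### 5.1. One waypoint and one obstacle

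In $\mathbb R^3$, minimize $\frac12\|y-0.15e_1\|^2$ subject to $\frac12-\frac12\|y\|^2\le0$. The solution is $y^*=e_1$ with multiplier $0.85$, and $Q=0.15I$.

For the boundary strategy, $M=0.85I$. The nearest-point rule has factor $0.85$. By Theorem 1, the best possible rate is exactly $0.7$.

For the free strategy, $d_1=3>m=2$ and $\kappa=17/3$. By Theorem 2, six updates reach $y^*$ from every nearby initial point on the sphere, and five do not suffice in the worst case.

The half-space obtained at a free point $z\ne0$ is $\{y:z^Ty\ge(1+\|z\|^2)/2\}$. It is contained in the half-space of the boundary point $z/\|z\|$. Thus always using maximal convex sets rules out superlinear convergence here, whereas smaller sets allow finite termination.

### 5.2. Two waypoints in the plane and in space

Fix $x_0=0$ and $x_3=9e_1$ in $\mathbb R^n$. Minimize $\frac12\sum_{j=0}^2\|x_{j+1}-x_j\|^2$ subject to
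$$\tfrac12-\tfrac12\|x_j-o_j\|^2\le0,\qquad o_j=3je_1-0.1e_2,\quad j=1,2.$$
The trajectory $x_j^*=3je_1+0.9e_2$ satisfies Assumption 1 with $\lambda_1=\lambda_2=0.9$. For the boundary strategy,
$$M=0.9\begin{pmatrix}2&-1\\-1&2\end{pmatrix}^{-1}\otimes I_{n-1}=\begin{pmatrix}0.6&0.3\\0.3&0.6\end{pmatrix}\otimes I_{n-1},$$
so $\rho=0.9$ and $\sigma=0.3$. The free strategy adds one null direction to each block. Remark 1 and Theorems 1 and 3 give the following worst-case local behaviour.

| Obstacles | Nearest boundary point | Best boundary points | Best free points |
|---|---|---|---|
| Discs ($n=2$) | rate $0.9$ | rate $0.8$ | finite termination |
| Balls ($n=3$) | rate $0.9$ | finite termination | finite termination |

In particular, the condition $d_i\ge2$ cannot be dropped from Theorem 1(b) or (c).

## 6. Conclusion

Near a non-degenerate solution, with connected coupling and permitted sets of dimension at least two, the best rate obtainable by choosing approximation points is $\max\{0,2\sigma-1\}$. Under Assumption 2 and from a common point on the active manifold, elliptic arcs attain the sharp threshold $\rho/(1-\rho)$ for the number of updates. The optimal rate for disconnected coupling graphs, and for one-dimensional boundaries not covered by Theorem 3, is not determined here.

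## Appendix A. Cited theorems

**Theorem A.1** (sensitivity [17]). Let a nonlinear program depend smoothly on a parameter. Suppose a KKT point satisfies linear independence, strict complementarity and the second-order sufficient condition. For nearby parameters, it extends with its multipliers to a smooth branch of KKT points. These are strict local minimizers with the same active set. Along the branch, the gradient of the objective value equals the partial gradient of the Lagrangian with respect to the parameter.

**Theorem A.2** (compact groups [18], used in Lemma 2). A compact group $G$ of real matrices is a Lie group. Its Lie algebra $\mathfrak g=\{X:\exp(tX)\in G\text{ for all }t\}$ is a vector space closed under commutators. Every orbit $Gw$ is a compact embedded manifold with tangent space $\mathfrak gw$ at $w$.
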